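# Optimal Competitive Ratios for Learning on Streaming Data

Claude

*Autonomous unpublished manuscript*

## Abstract

We present an algorithm STRSARAH that keeps a model up to date, using a fixed number of gradient computations per time step, while training data arrive. We determine how well any such algorithm can compete with an offline algorithm of equal computing power. The earlier analysis of STRSAGA gave constants 12 and 16 for independent, light-tailed arrivals after a burn-in period. We remove these restrictions on the arrivals and find the best constants. On **every** arrival schedule, the cumulative error of STRSARAH is at most $c_*+o(1)$ times the optimal offline error bound, where $c_*=1.285\ldots$. For **every stationary** arrival process and at each time step, the ratio is at most $(1+o(1))/\epsilon$ with probability at least $1-\epsilon$. No streaming data algorithm achieves a smaller constant in either statement.

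## 1 Introduction

We consider a learner whose training set grows over time and who can afford $\rho$ gradient computations per time step. Its natural competitor is an offline algorithm that has the same total budget and holds all the data from the start. The streaming learner has spare capacity in quiet periods and too little during bursts. We ask how much accuracy this costs.

Jothimurugesan, Tahmasbi, Gibbons and Tirthapura [JTGT18] posed this question and introduced STRSAGA. Let the statistical error on $n$ points be bounded by $\mathcal H(n)\propto n^{-\alpha}$. Their main result (Lemmas 4 and 6–9 there) is that STRSAGA is $c$-risk-competitive with the offline algorithm DYNASAGA, where $c=6^\alpha(2+o(1))$ or $8^\alpha(2+o(1))$. It requires i.i.d. arrival counts with Bernstein-type tails, and it applies after a burn-in period that depends on their distribution. They also observe that a single late burst rules out a guarantee holding at all times on all schedules.

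**Contributions.** We show that such bursts can hurt only a limited fraction of the time, and we compute the exact price. The table gives our constants for $\alpha=1$, omitting $o(1)$ terms. The middle column uses the measure of [JTGT18].

| Arrivals | Risk-competitiveness with DYNASAGA | Total error over optimal offline bound |
|---|---|---|
| Any schedule with long-run rate $\lambda$ (Theorem 1) | $\frac12(1-\rho/\lambda)_+$ | $1$ |
| Any stationary process, at each step, with probability $1-\epsilon$ (Theorem 2) | $1/(2\epsilon)$ | $1/\epsilon$ |
| Any schedule, summed over time (Theorem 3) | $1/2$ | $c_*=1.285\ldots$ |

All six constants are optimal. The first row includes every arrival distribution treated in [JTGT18], and replaces the constants 12 and 16 obtained there. The last two rows are our main results. They need no independence, mixing or moment condition on the arrivals.

## 2 Related work

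DYNASAGA [DLH16] reaches statistical accuracy with two gradient computations per point, and STRSAGA [JTGT18] adapts it to streams. DriftSurf [TJTG21] extends the framework to concept drift with a fixed arrival rate. Other work treats time-varying batch sizes [GWW21], streams that outpace a distributed system [NRB20], and drift with irregular arrivals and idealized optimizer calls [DR27]. Continual finite-sum minimization [MSDC24] bounds the total work needed to solve every prefix, with no per-step budget. To our knowledge, none of these works determines a competitive ratio for general arrivals.

Matching the empirical risk minimizer (ERM) in about one pass is known to be possible under additional regularity [PJ92, FGKS15, LMWJ20]. Our optimizer is a batched variant of SARAH [NLST17] and ROOT-SGD [LMWJ20], and its recursive gradient estimator comes from those papers. We analyze it from scratch because we need $1+o(1)$ gradients per point, no second derivatives, and a guarantee at every interruption.

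The new arguments concern the arrival schedule. They use Lindley's queue recursion [Lin52] and the potential method of competitive analysis [ST85]. Lemma 4 is in the spirit of ballot theorems, which Kallenberg [Kal99] extended to stationary sequences. We prove it by a direct covering argument.

## 3 Model and preliminaries

Data points are drawn independently from an unknown distribution, and $f_j:\mathbb R^d\to\mathbb R$ is the loss on the $j$th point. In time step $i$, a number $x_i\ge0$ of points arrive. Let $n_i=x_1+\dots+x_i$ and $n_0=0$. The *schedule* $(x_i)$ is independent of the data and of the algorithm's randomness.

After the arrivals of step $i$, a streaming data algorithm computes at most $\rho$ gradients $\nabla f_j(\mathbf w)$ with $j\le n_i$, where $\rho$ is a positive integer. It then outputs $\mathbf w_i$. Gradients are its only access to the data, and its memory is unlimited.

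Let $\mathcal R=\mathbb Ef_1$ have minimizer $\mathbf w^*$, and let $\mathcal R_n=\frac1n\sum_{j\le n}f_j$ have minimizer $\hat{\mathbf w}_n$.

**Definition 1.** *For a given schedule and a step with $n_i\ge1$, the total error and the sub-optimality are*
$$\mathrm{ERR}_i=\mathbb E[\mathcal R(\mathbf w_i)-\mathcal R(\mathbf w^*)],\qquad \mathrm{SUB}_i=\mathbb E[\mathcal R_{n_i}(\mathbf w_i)-\mathcal R_{n_i}(\hat{\mathbf w}_{n_i})].$$

We keep the assumptions of [JTGT18] on the losses. Every empirical risk, and so every $f_j$, is $\mu$-strongly convex with $L$-Lipschitz gradient, and $\kappa=L/\mu$ is a constant. The function $\mathcal H(n)=hn^{-\alpha}$, with $h>0$ and $0<\alpha\le1$, satisfies for all $1\le m\le n$
$$\mathbb E[\mathcal R(\hat{\mathbf w}_m)-\mathcal R(\mathbf w^*)]\le\mathcal H(m),\qquad \mathbb E[\mathcal R_n(\hat{\mathbf w}_m)-\mathcal R_n(\hat{\mathbf w}_n)]\le\Big(1-\frac mn\Big)\mathcal H(m).\tag{1}$$
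The first inequality defines $\mathcal H$ in [JTGT18]. The second is Theorem 3 of [DLH16] for an exact minimizer, and that theorem also underlies the analysis of STRSAGA. Taking $m=1$ in the first inequality shows that $\sigma^2=\mathbb E|\nabla f_1(\mathbf w^*)|^2\le L^2\,\mathbb E|\hat{\mathbf w}_1-\mathbf w^*|^2$ is finite.

We use three effective sample sizes:
$$t_i=\min\{n_i,\,t_{i-1}+\rho\}\ \ (t_0=0),\qquad t_i^{\rm off}=\min\{n_i,\rho i\},\qquad t_i^D=\min\{n_i,\rho i/2\}.$$
The last is that of DYNASAGA. The *sample-competitive ratio* is $K_i=t_i/t_i^{\rm off}$, with $K_i=1$ if $n_i=0$.

**Definition 2** ([JTGT18]). *An algorithm is $c$-risk-competitive with DYNASAGA at step $i$ if $\mathrm{SUB}_i\le c\,\mathcal H(t_i^D)$.*

We allow $c<1$. Call step $i$ *busy* if $t_i<n_i$, and let $B_i$ count the busy steps among $1,\dots,i$.

**Lemma 1.** *We have $t_i=\min_{0\le s\le i}\{n_s+\rho(i-s)\}$ and $t_i\ge\rho B_i$. No streaming data algorithm touches more than $t_i$ distinct points by step $i$.*

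*Proof.* Unrolling the recursion gives the formula. The sequence $t_i$ is nondecreasing and grows by $\rho$ in each busy step. For every $s$, an algorithm touches at most $n_s$ points by step $s$ and at most $\rho(i-s)$ more afterwards. ∎

## 4 STRSARAH: recursive gradients over streaming data

STRSARAH maintains an estimate $G$ of the sum of the gradients of all visited points. It moves rarely, and corrects $G$ after each move using a small resample. Its main loop pauses when the budget of a time step runs out and resumes in the next step.

**Algorithm 1: main loop of STRSARAH.** Set $k_0=\lceil16\kappa^2\rceil$, $\mathbf z_{k_0}=\mathbf w_0$ and $G=0$, and publish the starting point $\mathbf w_0$. For $k=k_0,k_0+1,\dots$:

1. For each unvisited $j\le k^3$ in order, wait until point $j$ has arrived, then add $\nabla f_j(\mathbf z_k)$ to $G$.
2. Publish $\mathbf z_{k+1}=\mathbf z_k-G/(Lk^3)$.
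3. Repeat $k$ times: draw $J$ uniformly from $\{1,\dots,k^3\}$ and add $k^2(\nabla f_J(\mathbf z_{k+1})-\nabla f_J(\mathbf z_k))$ to $G$.

While the main loop waits, the spare budget goes to a background run of full gradient descent on $\mathcal R_{n_i}$ with step size $1/L$. This run restarts from $\mathbf w_0$ whenever $n_i$ changes. Let $r_i$ be the number of iterations that the current run has completed. The output $\mathbf w_i$ is its iterate if $r_i\ge n_i$, and the latest published point otherwise.

**Analysis of STRSARAH:** The next two lemmas reduce both error measures to $t_i$. They are proved in Appendix A.

**Lemma 2.** *On every schedule and at every step with $n_i\ge1$, STRSARAH satisfies*
$$\mathrm{ERR}_i\le(1+\eta_i)\mathcal H(t_i),\qquad \mathrm{SUB}_i\le(1-t_i/n_i+\eta_i)\mathcal H(t_i),$$
*where $\eta_i=C\max\{t_i,r_i\}^{-1/6}$ and $C$ depends only on $L,\mu,\sigma,h$ and a bound $D_0$ on $|\mathbf w_0-\mathbf w^*|$. For every integer $m\ge1$, at most $4m^3$ steps have $\eta_i>Cm^{-1/6}$.*

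The *Gaussian family* consists of the problems $f_j(w)=\frac12(w-\xi_j)^2$ with $\xi_j\sim N(\theta,1)$ and $\theta\in[-1,1]$. For these, (1) holds with equality for $\mathcal H(n)=1/(2n)$.

**Lemma 3.** *Give $\theta$ the prior density $\cos^2(\pi\theta/2)$. Every streaming data algorithm, even a randomized one that knows the schedule, satisfies on average over $\theta$*
$$\mathrm{ERR}_i\ge\mathcal H(t_i+\pi^2),\qquad \mathrm{SUB}_i\ge(1-t_i/n_i)\,\mathcal H(t_i+\pi^2).$$

**Discussion:** An offline algorithm is a streaming one for which all $n_i$ points arrive in step 1, and on that schedule $t_i=t_i^{\rm off}$. Lemmas 2 and 3 therefore identify $\mathcal H(t_i^{\rm off})$, up to a factor $1+o(1)$, as the best general bound on the total error of an offline algorithm.

We call a constant *optimal* if no streaming data algorithm achieves a smaller one uniformly over the Gaussian family. Optimality thus refers to $\alpha=1$. This is the relevant exponent, since our assumptions force statistical error $O(1/n)$ by (5) below.

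## 5 Competitive analysis of STRSARAH on general arrivals

**Arrivals with a Long-Run Rate.** We start with schedules for which $n_i/i$ converges. By the ergodic theorem, this holds almost surely for every stationary ergodic process, including i.i.d. arrivals with infinite variance or infinite mean.

**Theorem 1.** *If $n_i/i\to\lambda\in(0,\infty]$, then STRSARAH satisfies*
$$\mathrm{ERR}_i\le(1+o(1))\mathcal H(t_i^{\rm off}),\qquad \mathrm{SUB}_i\le\big(2^{-\alpha}(1-\rho/\lambda)_++o(1)\big)\mathcal H(t_i^D),$$
*and both constants are optimal.*

*Suppose further that the $x_i$ are i.i.d. with $\ln\mathbb Ee^{u(x_1-\lambda)}\le\frac{vu^2}{2(1-b|u|)}$ for $|u|<1/b$. If $0<\delta\le\frac14$ and $i\ge\frac{2(v+b\delta\lambda)}{\delta^2\lambda^2}\ln\frac2\epsilon$, then with probability at least $1-\epsilon$ both $o(1)$ terms are $O(\delta+\eta_i)$.*

The proof is in Appendix B. The second part covers arrivals bounded by $M$ (with $v=M\lambda$, $b=M/3$), Poisson arrivals (with $v=\lambda$, $b=1/3$), and arrivals satisfying Bernstein's condition.

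**Stationary Arrivals.** Now assume only that the law of $(x_1,x_2,\dots)$ is invariant under shifts. Concentration inequalities are no longer available, so we count unfavorable time steps along each sample path.

**Lemma 4.** *For stationary arrivals and integers $i\ge1$ and $0\le j\le i$,*
$$\Pr[\text{step } i\text{ is busy and }B_i\le j]\le j/i.$$

*Proof.* Let $y_u=n_u-\rho u$. For $a<u$, call $u$ *$a$-busy* if $y_u>\min_{[a,u]}y$. An $a$-busy step is also $a'$-busy for every $a'\le a$. By Lemma 1, busy means $0$-busy.

Call $u\ge i$ *bad* if it is $(u-i)$-busy and at most $j$ steps in $(u-i,u]$ are $(u-i)$-busy. By stationarity, each $u\ge i$ is bad with the same probability $p$, which is the probability in the lemma.

Fix a bad step $v$, and let $s$ be the last minimizer of $y$ on $[v-i,v]$. Then $s<v$, and the $g=v-s-1$ steps strictly between $s$ and $v$ are $s$-busy. Define the block $I_v=[v,s+i]$, which contains $i-g$ steps.

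For $u\in I_v$ we have $v-i\le u-i\le s$, so $\min_{[u-i,u]}y=\min_{[s,u]}y$. Hence every bad step in $I_v$ is $s$-busy.

Let $u^*$ be the last bad step in $I_v$. Since $u^*-i\le s$, the $g$ steps above and all bad steps of $I_v$ are $(u^*-i)$-busy and lie in $(u^*-i,u^*]$. There are at most $j$ such steps. So the number of bad steps in $I_v$ is at most
$$j-g\le\frac ji(i-g)=\frac ji|I_v|.$$

Take the block of the first bad step, then the block of the first bad step not yet covered, and so on. This covers the bad steps of $[i,T]$ by disjoint blocks inside $[i,T+i]$. Taking expectations gives $(T-i+1)p\le(j/i)(T+1)$. Now let $T\to\infty$. ∎

**Theorem 2.** *For every stationary arrival process, every step $i$ and every $\epsilon\in(0,1)$,*
$$\Pr[K_i\le\epsilon]\le\lfloor\epsilon i\rfloor/i.\tag{2}$$
*With probability at least $1-\epsilon$, either $n_i=0$ or STRSARAH satisfies*
$$\mathrm{ERR}_i\le(1+\eta_i)\,\epsilon^{-\alpha}\mathcal H(t_i^{\rm off}),\qquad \mathrm{SUB}_i\le(2^{-\alpha}+\eta_i)\,\epsilon^{-\alpha}\mathcal H(t_i^D),$$
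*with $\eta_i\le C(\epsilon t_i^{\rm off})^{-1/6}$.*

*For each $i$, some stationary process attains equality in (2) for all $\epsilon$. The constants are optimal: when $\epsilon i$ is an integer, no algorithm guarantees smaller ones with failure probability below $\epsilon$.*

*Proof.* If step $i$ is not busy, then $t_i=n_i=t_i^{\rm off}$. If it is busy and $B_i>\epsilon i$, then $t_i>\epsilon\rho i\ge\max\{\epsilon t_i^{\rm off},2\epsilon t_i^D\}$. In both cases $K_i>\epsilon$, and Lemma 2 gives the error bounds. By Lemma 4, the remaining case has probability at most $\lfloor\epsilon i\rfloor/i$.

For tightness, let $M\ge\rho i$ points arrive once every $i$ steps, with a uniformly random phase. Then $t_i^{\rm off}=2t_i^D=\rho i$ and $t_i=\rho J$, with $J$ uniform on $\{1,\dots,i\}$. This gives equality in (2). On the event $J\le\epsilon i$, Lemma 3 gives
$$\mathrm{ERR}_i\ge\mathcal H(\epsilon t_i^{\rm off}+\pi^2),\qquad \mathrm{SUB}_i\ge(1-\rho i/M)\,\mathcal H(2\epsilon t_i^D+\pi^2).$$
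Let $\rho i$ and $M/(\rho i)$ tend to infinity. ∎

By (2), the largest possible mean of $K_i^{-\alpha}$ over stationary processes is exactly $\frac1i\sum_{j\le i}(i/j)^\alpha$. This is less than $1/(1-\alpha)$ for $\alpha<1$, and is the $i$th harmonic number for $\alpha=1$.

**Arbitrary Arrivals.** Finally, let an adversary choose the schedule. We start the clock at the first arrival, so $n_1\ge1$, and compare errors summed over time. To make the streaming algorithm fall behind, the adversary must first withhold data, which hurts the offline algorithm too. The exact balance is
$$c_*=\sup_{\ell>0,\ q\ge1+\ell}\frac{P(\ell,q)}{Q(\ell,q)},\qquad P(\ell,q)=\ell-\frac\ell q+\ln q,\qquad Q(\ell,q)=\ell+\ln\frac q{1+\ell}.$$
Write $\gamma=c_*-1$ and $H(u)=u^{-\alpha}$. The following calculus facts are proved in Appendix B.

**Lemma 5.** *We have $1.2854<c_*\le9/7<1.2858$. For $0<a\le b$ and $\ell\ge0$,*
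$$\int_a^b\big[H(u)-c_*H(\min\{u+\ell,b\})\big]\,du\le\gamma\ell\,(H(a)-H(b)),\tag{3}$$
$$\int_a^b\big[H(u)-c_*H(u+\ell)\big]\,du\le\gamma\ell\,H(a).\tag{4}$$

**Lemma 6.** *For every schedule with $n_1\ge1$ and every $T$,*
$$\sum_{i\le T}\mathcal H(t_i)\le c_*\sum_{i\le T}\mathcal H(t_i^{\rm off})+c_*\mathcal H(\rho).$$

*Proof.* Measure sample sizes in units of $\rho$ and errors in units of $\mathcal H(\rho)$. Then $\rho=1$ and $\mathcal H=H$. For real $\tau\in(i-1,i]$, set
$$t(\tau)=\min\{n_i,\ t_{i-1}+\tau-(i-1)\},\qquad t^{\rm off}(\tau)=\min\{n_i,\tau\}.$$
The function $t$ is continuous and piecewise linear with slopes 0 and 1. It satisfies $t(i)=t_i$ and $t(\tau)\le\tau$. Define the potential
$$\Phi(\tau)=\gamma\,(\tau-t(\tau))\,H(t(\tau))\ge0.$$
Split $[1,T]$ into maximal intervals of constant slope. We bound the integral of $H(t)-c_*H(t^{\rm off})$ on each.

- *Slope 0.* Here $t=t^{\rm off}$ equals the number of arrived points. The integrand is $-\gamma H(t)$, so the integral equals $\Phi(\text{start})-\Phi(\text{end})$.
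- *Slope 1, followed by an interval of slope 0.* The lag $\ell=\tau-t(\tau)$ is constant while $t$ rises from some $a$ to some $b$. Just after the interval only $b$ points have arrived, so $t^{\rm off}\le\min\{t+\ell,b\}$ throughout it. By (3), the integral is at most $\Phi(\text{start})-\Phi(\text{end})$.
- *Slope 1, ending at $T$.* Here $t^{\rm off}\le t+\ell$. By (4), the integral is at most $\Phi(\text{start})$.

These bounds sum to at most $\Phi(1)\le\gamma H(t_1)$. Since $t_1=t_1^{\rm off}$, we obtain
$$H(t_1)+\int_1^TH(t)\,d\tau\le c_*\Big(H(t_1^{\rm off})+\int_1^TH(t^{\rm off})\,d\tau\Big).$$
For $i\ge2$ and $\tau\in(i-1,i]$, we have $H(t(\tau))\ge H(t_i)$ and
$$H(t^{\rm off}(\tau))=\max\{H(n_i),H(\tau)\}\le H(t_i^{\rm off})+H(i-1)-H(i).$$
The differences $H(i-1)-H(i)$ sum to at most $H(1)$, which proves the lemma. ∎

**Theorem 3.** *As $T\to\infty$, uniformly over all schedules with $n_1\ge1$, STRSARAH satisfies*
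$$\sum_{i\le T}\mathrm{ERR}_i\le(c_*+o(1))\sum_{i\le T}\mathcal H(t_i^{\rm off}),\qquad \sum_{i\le T}\mathrm{SUB}_i\le(2^{-\alpha}+o(1))\sum_{i\le T}\mathcal H(t_i^D).$$
*Both constants are optimal.*

*Proof.* Let $S=\sum_{i\le T}\mathcal H(t_i^{\rm off})$. Then $S\ge\sum_{i\le T}\mathcal H(\rho i)$, which tends to infinity and does not depend on the schedule. For every $m$, Lemma 2 gives
$$\sum_{i\le T}\eta_i\mathcal H(t_i)\le Cm^{-1/6}\sum_{i\le T}\mathcal H(t_i)+4Chm^3.$$
Since $m$ is arbitrary, Lemma 6 shows that the left side is $o(S)$ uniformly over schedules. Lemmas 2 and 6 now give the first bound.

For the second bound, the factor $1-t_i/n_i$ vanishes unless step $i$ is busy. At the $j$th busy step, $t_i\ge\rho j$. Therefore
$$\sum_{i\le T}\mathrm{SUB}_i\le\sum_{j\le T}\mathcal H(\rho j)+o(S)\le(2^{-\alpha}+o(1))\sum_{j\le T}\mathcal H(t_j^D).$$
This constant is optimal by Lemma 3, applied to constant arrivals $x_i=\lambda$ with $\lambda/\rho$ large.

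To see that $c_*$ is optimal, fix $\ell>0$ and $q\ge1+\ell$, and let $\tau_k=\lfloor(1+\ell)q^k\rfloor$. Set $n_i=\rho$ for $1\le i\le\tau_0$. In *phase $k$*, meaning $\tau_k<i\le\tau_{k+1}$, set $n_i=\lceil\rho q^{k+1}\rceil$. For $i=uq^k$ in phase $k$, Lemma 1 with $s=\tau_k$ and $s=i$ gives
$$t_i\le\rho q^k\min\{u-\ell,q\}+O(1),\qquad\text{while}\qquad t_i^{\rm off}=\rho q^k\min\{u,q\}+O(1).$$
As $k\to\infty$, Riemann sums over phase $k$ yield
$$\sum_i\frac\rho{t_i+\pi^2}\ge\int_{1+\ell}^{(1+\ell)q}\frac{du}{\min\{u-\ell,q\}}-o(1)=P(\ell,q)-o(1),$$
$$\sum_i\frac\rho{t_i^{\rm off}}=\int_{1+\ell}^{(1+\ell)q}\frac{du}{\min\{u,q\}}+o(1)=Q(\ell,q)+o(1).$$
The number of phases before $T$ tends to infinity, and an unfinished phase adds only $O(1)$ to $S$. By Lemma 3, for every algorithm and every $T$, some $\theta$ has $\sum_{i\le T}\mathrm{ERR}_i\ge(P/Q-o(1))S$. Take the supremum over $\ell$ and $q$. ∎

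A nearly worst schedule has $\ell=2$ and $q=7$: the data set grows sevenfold just after each time $3\cdot7^k$.

Lemmas 4 and 6 concern only the schedule. For even $\rho$, the effective sample size $t_i^{\rm STR}$ of STRSAGA obeys our recursion with $\rho/2$ in place of $\rho$. With this substitution, (2) and Lemma 6 also hold for the pair $(t_i^{\rm STR},t_i^D)$.

## 6 Conclusion

We determined the price of receiving training data over time for smooth, strongly convex losses. It is a factor $1.285\ldots$ in cumulative error on the worst schedule, and a factor $1/\epsilon$ at confidence $1-\epsilon$ on the worst stationary process. As in [JTGT18], the condition number is treated as a constant. Our lower-order terms decay slowly and depend polynomially on it, and we have not tried to optimize them.

## A Proofs from the analysis of STRSARAH

Write $\|X\|=(\mathbb E|X|^2)^{1/2}$. The gradients at $\mathbf w^*$ are independent and centered, so strong convexity gives
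$$\|\hat{\mathbf w}_n-\mathbf w^*\|\le\|\nabla\mathcal R_n(\mathbf w^*)\|/\mu=\sigma/(\mu\sqrt n).\tag{5}$$
The schedule affects when the points $\mathbf z_k$ are computed, but not their values.

**Lemma 7.** *Let $A=k_0^2(LD_0+\sigma)$. For all $k\ge k_0$, we have $\|\mathbf z_{k+1}-\hat{\mathbf w}_{k^3}\|\le2A/(\mu k^2)$.*

*Proof.* Let $G_k$ be the value of $G$ in line 2 of round $k$, and let $E_k=G_k-k^3\nabla\mathcal R_{k^3}(\mathbf z_k)$. Then $E_{k_0}=0$.

Condition on all the data and on the draws of earlier rounds. The increment $E_{k+1}-E_k$ is then the centered sum of the $k$ independent terms in line 3. Before centering, each term has norm at most $k^2L|\mathbf z_{k+1}-\mathbf z_k|=|G_k|/k$. Hence
$$\|E_{k+1}\|^2\le\|E_k\|^2+\|G_k\|^2/k.\tag{6}$$

For any average $F$ of losses, the map $\mathbf w\mapsto\mathbf w-\nabla F(\mathbf w)/L$ is $(1-1/\kappa)$-Lipschitz. Applying it to $\mathbf z_k$ and $\mathbf z_{k+1}$ and multiplying by $Lk^3$ gives
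$$\big|G_k+k^3(\nabla F(\mathbf z_{k+1})-\nabla F(\mathbf z_k))\big|\le(1-1/\kappa)|G_k|.\tag{7}$$
For $F=\mathcal R_{k^3}$, the left side is $|E_k+k^3\nabla\mathcal R_{k^3}(\mathbf z_{k+1})|$. Therefore
$$\mu k^3|\mathbf z_{k+1}-\hat{\mathbf w}_{k^3}|\le|G_k|+|E_k|.\tag{8}$$

We prove $\|G_k\|\le Ak$ by induction. It holds for $k_0$ by the choice of $A$. If it holds up to $k$, then (6) gives $\|E_k\|\le Ak$, and (8) gives the bound of the lemma for this $k$.

Round $k+1$ visits at most $4k^2$ new points. Apply (7) with $F$ the average of the losses drawn in line 3, and compare each new gradient with its value at $\mathbf w^*$. Using (5),
$$\|G_{k+1}\|\le\Big(1-\frac1\kappa\Big)Ak+2\sigma k+4k^2L\Big(\frac{2A}{\mu k^2}+\frac\sigma{\mu k^{3/2}}\Big)\le Ak-\frac{Ak}\kappa+8\kappa A+6\kappa\sigma k.$$
This is at most $Ak$, because $k\ge16\kappa^2$ and $A\ge12\kappa^2\sigma$. ∎

*Proof of Lemma 2.* Implied constants depend only on $L,\mu,\sigma,h,D_0$. Let $N\le n_i$ and $F\in\{\mathcal R,\mathcal R_{n_i}\}$. By (5), $\|\nabla F(\hat{\mathbf w}_N)\|\le(1+\kappa)\sigma/\sqrt N$. Smoothness and Cauchy–Schwarz give
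$$\mathbb E[F(\mathbf w_i)-F(\hat{\mathbf w}_N)]\le\frac{(1+\kappa)\sigma}{\sqrt N}\|\mathbf w_i-\hat{\mathbf w}_N\|+\frac L2\|\mathbf w_i-\hat{\mathbf w}_N\|^2.\tag{9}$$

Let $W_i$ count the gradients computed by the main loop through step $i$. In step $i$, the loop either uses the whole budget, so that $W_i=W_{i-1}+\rho$, or waits, so that $W_i\ge n_i$. By induction, $W_i\ge t_i$.

If $r_i>0$, the loop has visited all arrived points, so $t_i=n_i$ by Lemma 1. Thus $\max\{t_i,r_i\}$ equals $r_i$ when $r_i\ge n_i$, and equals $t_i$ otherwise. The schedule alone determines which of the following cases occurs.

*The output is the background iterate.* By (5), $\|\mathbf w_i-\hat{\mathbf w}_{n_i}\|\le e^{-r_i/\kappa}(D_0+\sigma/\mu)$. With $N=n_i=t_i$, the right side of (9) is $O(r_i^{-7/6})$. This is $O(r_i^{-1/6})\mathcal H(t_i)$ because $r_i\ge n_i$. Now apply (1).

*The output is the initially published point $\mathbf w_0$.* Then $t_i\le W_i\le k_0^3$, and both errors are at most $\frac L2(D_0+\sigma/\mu)^2$. The bounds hold for large enough $C$.

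*The output is $\mathbf z_{k+1}$.* Put $N=k^3$. Then
$$N\le t_i\le W_i\le(k+1)^3+k(k+1)\le N(1+6/k).$$
It follows that $\mathcal H(N)\le(1+6/k)\mathcal H(t_i)$ and $1-N/n_i\le1-t_i/n_i+6/k$, where $1/k=O(t_i^{-1/3})$. By Lemma 7, the right side of (9) is $O(N^{-7/6})=O(t_i^{-1/6})\mathcal H(t_i)$. Again (1) gives both bounds.

It remains to count the steps with $n_i\ge1$ and $\max\{t_i,r_i\}<m$. While fewer than $m$ points have been visited, the main loop computes at most $3m$ gradients, so it is active in at most $3m$ of these steps. In each of the others, $n_i=t_i<m$ and the background run computes at least one gradient. The run for a given value $n$ completes $m$ iterations after $nm$ gradients. The total is therefore at most $3m+\sum_{n<m}nm\le4m^3$. ∎

*Proof of Lemma 3.* The van Trees inequality [GL95] implies that any estimator of $\theta$ from $t$ independent $N(\theta,1)$ observations has prior-averaged mean squared error at least $1/(t+I)$, where $I$ is the Fisher information of the prior. For our prior, $I=\pi^2$.

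Put $t=t_i$ and $n=n_i$. A gradient computation reveals one value $\xi_j$, and by Lemma 1 at most $t$ values are revealed. Reveal extra ones so that there are exactly $t$. Each index is chosen before its value is seen. So, given $\theta$, the revealed values in order and the $n-t$ hidden values are all independent $N(\theta,1)$. Since $\mathrm{ERR}_i=\frac12\mathbb E(w_i-\theta)^2$, the first bound follows.

For the second bound, assume $p=1-t/n>0$. Let $\bar\xi$ and $\bar\xi'$ be the means of the revealed and the hidden values, so that $\hat w_n=(1-p)\bar\xi+p\bar\xi'$. The estimator $\hat\theta=(w_i-(1-p)\bar\xi)/p$ uses only revealed values. Hence
$$2\,\mathrm{SUB}_i=p^2\,\mathbb E(\hat\theta-\bar\xi')^2\ge p^2\Big(\frac1{t+\pi^2}+\frac1{n-t}\Big)\ge\frac p{t+\pi^2}.\qquad∎$$

## B Proofs from the competitive analysis

*Proof of Theorem 1.* First let $\lambda<\infty$, and suppose that for some $\delta\le\frac14$,
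$$\max_{s\le i}|n_s-\lambda s|\le\delta\lambda i.\tag{10}$$
Since $t_i^{\rm off}\le n_i$ and $t_i^{\rm off}\le\rho i$, Lemma 1 gives
$$K_i\ge\min_{s\le i}\Big(\frac{n_s}{n_i}+1-\frac si\Big)\ge\min_{0\le u\le1}\Big(\frac{u-\delta}{1+\delta}+1-u\Big)\ge1-2\delta.$$
Consequently,
$$\mathcal H(t_i)\le(1+O(\delta))\mathcal H(t_i^{\rm off}),\qquad 1-\frac{t_i}{n_i}=1-K_i\min\Big\{1,\frac{\rho i}{n_i}\Big\}\le\Big(1-\frac\rho\lambda\Big)_++3\delta.$$
We always have $t_i^{\rm off}\ge t_i^D$. If $\lambda>\rho$, we also have $t_i^{\rm off}\ge(1-\delta)\rho i\ge2(1-\delta)t_i^D$. Lemma 2 now gives both bounds with remainder $O(\delta+\eta_i)$.

If $n_i/i\to\lambda$, then (10) holds with $\delta\to0$, and $t_i\to\infty$. In the i.i.d. case, Doob's inequality applied to $e^{\pm u(n_s-\lambda s)}$ with $u=\delta\lambda/(v+b\delta\lambda)$ shows that (10) fails with probability at most
$$2\exp\Big(-\frac{\delta^2\lambda^2i}{2(v+b\delta\lambda)}\Big)\le\epsilon.$$

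If $\lambda=\infty$, then $n_s-\rho s$ is bounded below. So $t_i=\rho i-O(1)$, and Lemma 2 applies directly.

Optimality follows from Lemma 3. Indeed $t_i\le t_i^{\rm off}\le\rho i$ and $t_i^{\rm off}\to\infty$, and for $\lambda>\rho$ we eventually have $t_i^D=\rho i/2$. ∎

*Proof of Lemma 5.* **The value of $c_*$.** We have
$$c_*\ge\frac{P(2,7)}{Q(2,7)}=\frac{12/7+\ln7}{2+\ln(7/3)}>1.2854.$$
For the upper bound, we show that
$$\Psi=7P-9Q=9\ln(1+\ell)-2\ell-7\ell/q-2\ln q\le0.$$
Over $q\ge1+\ell$, this expression is largest at $q=\max\{1+\ell,7\ell/2\}$.

For $\ell\le2/5$, the maximum is
$$7\Big(\ln(1+\ell)-\frac\ell{1+\ell}\Big)-2\ell\le\tfrac72\ell^2-2\ell\le0.$$
For $\ell\ge2/5$, it is $\psi(\ell)=9\ln(1+\ell)-2\ell-2-2\ln(7\ell/2)$, whose derivative is
$$\psi'(\ell)=-\frac{(2\ell-1)(\ell-2)}{\ell(1+\ell)}.$$
So $\psi$ is largest at $\ell=2/5$, which was just treated, or at $\ell=2$. There $\psi(2)=\ln(3^9/49)-6<0$, because $3^9/49<402<e^6$.

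**Inequality (3).** Let $\alpha=1$. By scaling, take $a=1$. For $\ell=0$, the left side is nonpositive. For $0<\ell\le b-1$, the left side minus the right side equals $P(\ell,b)-c_*Q(\ell,b)\le0$. For $\ell\ge b-1$, the left side does not depend on $\ell$, while the right side is nondecreasing in $\ell$. This proves (3) for $H(u)=1/u$.

Shifting $a$ and $b$ by $s\ge0$ gives (3) for the function $1/(u+s)$. Inequality (3) is linear in $H$. For $0<\alpha<1$, the function $u^{-\alpha}$ is a positive multiple of $\int_0^\infty s^{-\alpha}(u+s)^{-1}ds$, so (3) holds for it too.

**Inequality (4).** The integrand is positive exactly when $u<u_0=\ell/(c_*^{1/\alpha}-1)$. If $u_0\le a$, there is nothing to prove. Otherwise the integral is largest for $b=u_0$, and $c_*H(u_0+\ell)=H(u_0)$.

For this $b$, the integrand of (4) exceeds that of (3) only when $u>u_0-\ell$. There the excess is
$$c_*\big(H(u_0)-H(u+\ell)\big)\le c_*H(u_0)-H(u_0)=\gamma H(u_0).$$
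Adding $\gamma\ell H(u_0)$ to the right side of (3) gives (4). ∎
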